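# Fast algorithms for robust mean estimation: the optimal trade-off between cost and accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the mean of a random vector in a Hilbert space from $N$ heavy-tailed observations, up to $3K/8$ of which are outliers, with failure probability $e^{-K}$. At this confidence level, known algorithms spend about $N+K^2$ vector operations to reach the sub-Gaussian rate. For every budget $Q\ge K\log(2K)$, we give an algorithm that always stops after $O(N+Q)$ vector operations and whose error is within a factor $O((1+K^2/Q)^{1/4})$ of that rate. It needs no information on the covariance. We then prove that this factor is optimal among all algorithms that access the data through $Q$ inner products of linear combinations. For such algorithms, the sub-Gaussian rate requires order $K^2$ inner products, even without outliers.

**Keywords:** Robust mean estimation, median-of-means, sub-Gaussian rate, query complexity.

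## 1. Introduction

We observe $N$ points $X_1,\dots,X_N$ of a separable real Hilbert space. The informative ones, indexed by $\mathcal I$, share an unknown mean $\mu$ and have only two moments. The others, indexed by $\mathcal O$, are arbitrary. We want to recover $\mu$ accurately, quickly and with high confidence.

The empirical mean is as fast as one can hope: it takes $O(N)$ vector operations, that is, time $O(Nd)$ in $\mathbb R^d$. However, a single outlier ruins it, and under heavy tails its deviations decay only polynomially. For a covariance $\Sigma$ and a failure probability $e^{-K}$, the benchmark is the *sub-Gaussian rate* $\sqrt{(\mathrm{Tr}(\Sigma)+K\|\Sigma\|_{op})/N}$. The work that followed Catoni (2012) falls into three groups.

- **Optimal estimators.** Lugosi and Mendelson (2019) showed that the sub-Gaussian rate is attainable under two moments. Its constants are studied by Lee and Valiant (2022) and Gupta et al. (2024).

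- **Algorithms with the optimal rate.** After Hopkins (2020) and Cherapanamjeri et al. (2019), Depersin and Lecué (2019) reached time $\tilde O(Nd+uKd)$ with failure probability $e^{-cK}+10^{-u}$. For a failure probability $e^{-cK}$ this is $\tilde O(Nd+K^2d)$; see also Lei et al. (2020) and Hopkins et al. (2020). This is far from linear when $K\gg\sqrt N$, and Lei et al. (2020) ask for a linear-time algorithm. Further reweighting methods are analysed by Diakonikolas et al. (2020) and Oliveira et al. (2026).

- **Cheap algorithms with a slower rate.** The geometric median-of-means of Minsker (2015) has error of order $\sqrt{\mathrm{Tr}(\Sigma)K/N}$. In the paper that is our starting point, cited below as [DL], Depersin and Lecué obtain this rate in the presence of $3K/8$ outliers, using $O(N+K^2)$ vector operations. Without outliers, clipping improves the leading term to about $\sqrt{(\mathrm{Tr}(\Sigma)+K\sqrt{\mathrm{Tr}(\Sigma)\|\Sigma\|_{op}})/N}$ (Das et al., 2024; see also Catoni and Giulini, 2018).

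We ask what accuracy can be achieved with a given amount of computation, under the hypothesis of [DL].

**Assumption 1** *For some partition $[N]=\mathcal O\sqcup\mathcal I$, the vectors $(X_i)_{i\in\mathcal I}$ are independent, have mean $\mu$, and have covariance operators $\Sigma_i$ of finite trace.*

The outliers may depend on the informative data in any way. The random draws of an algorithm are independent of the dataset. Put $\tau^2=\max_{i\in\mathcal I}\mathrm{Tr}(\Sigma_i)$ and $\sigma^2=\max_{i\in\mathcal I}\|\Sigma_i\|_{op}$, leave aside the trivial case $\tau=0$, and define

$$r_K=\sqrt{\frac{\tau^2+K\sigma^2}{N}},\qquad \kappa=\frac{K\tau^2}{\tau^2+K\sigma^2}\in\Big[\frac12,\ \min\Big(K,\frac{\tau^2}{\sigma^2}\Big)\Big].$$

Thus $r_K$ is the sub-Gaussian rate, and the rate of [DL] is $\tau\sqrt{K/N}=\sqrt\kappa\,r_K$. For a failure probability exponentially small in $K$, and up to constants, the results compare as follows.

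| | error divided by $r_K$ | cost in vector operations |
|---|---|---|
| [DL, Theorem 1] | $\kappa^{1/2}$ | $N+K^2$ |
| Depersin and Lecué (2019) | $1$ | $N+K^2$, times logarithms |
| Theorem 1, any $m\in[K]$ | $(1+\kappa/m)^{1/4}$ | $N+Km+K\log(2K)$ |
| Theorem 2, $m\le cK$ | at least $(K/m)^{1/4}$ in the worst case | $Km$ inner products |

The obvious interpolation runs a sub-Gaussian algorithm on groups of $m$ blocks and takes a geometric median of the results. It gives the factor $(1+\kappa/m)^{1/2}$. We obtain the square root of this factor, and we prove that the exponent $1/4$ cannot be lowered. To our knowledge, both statements are new.

Section 2 describes the algorithm and Section 3 proves its guarantee. Section 4 supplies a low-dimensional subroutine, and Section 5 proves the lower bound.

**Notations:** We write $[n]=\{1,\dots,n\}$ and $v^{\otimes2}=\langle v,\cdot\rangle v$. The median $\mathrm{Med}$ of $n$ numbers is the $\lceil n/2\rceil$-th smallest one. A *vector operation* is a linear combination or an inner product of two vectors. A *scalar operation* is an exact arithmetic operation, a square root, a comparison, or the draw of a uniform index. The letters $c,C,C_0,\dots$ denote absolute constants.

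## 2. A descent algorithm in random subspaces spanned by block means

Take disjoint blocks $B_1,\dots,B_K\subset[N]$ of size $\lfloor N/K\rfloor$, and let $\bar X_k$ be the average of the data in $B_k$. A *sample of size $t$* is a list of $t$ block means drawn uniformly with replacement, independently of all earlier draws. Fix $m\in[K]$ and set $s=C_0m$, where the integer $C_0$ is specified in Section 3.

Say that $y_1,\dots,y_t$ are *$\varrho$-regular around $y$* if some $G\subset[t]$ satisfies

$$|G|\ge \frac{3t}5\qquad\text{and}\qquad\sum_{l\in G}(y_l-y)^{\otimes2}\preceq t\varrho^2I. \tag{1}$$

Section 4 constructs a deterministic procedure $\mathrm{Filter}$, which takes $s$ points in a space of dimension at most $s$. If they are $\varrho$-regular around $y$, it returns a point within $264\varrho$ of $y$. It does not need to know $\varrho$, and it uses $O(s^3)$ scalar operations. Our algorithm is made of two moves.

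- $\mathrm{Step}(x)$. Draw a sample $Y_1,\dots,Y_s$, and let $\Pi_V$ be the orthogonal projection onto $V=\mathrm{span}(Y_l-x:l\in[s])$. Draw a second sample $Y'_1,\dots,Y'_s$ and return
$$x+\mathrm{Filter}\big(\Pi_V(Y'_1-x),\dots,\Pi_V(Y'_s-x)\big).$$

- $\mathrm{Line}_t(x,y)$. If $x=y$, return $x$. Otherwise put $v=(y-x)/\|y-x\|$, draw a sample $Y_1,\dots,Y_t$ and return $x+\mathrm{Med}\{\langle Y_l-x,v\rangle:l\in[t]\}\,v$.

Here is the informal reason for the fourth root. Suppose that $\|x-\mu\|=R\gg r_K$. The space $V$ contains a vector of length about $R+r_K\sqrt{\kappa/m}$ whose inner product with $\mu-x$ is about $R^2$. The second sample estimates $\Pi_V(\mu-x)$ with error of order $r_K$. A step therefore makes progress until $R^2\approx r_K^2\sqrt{1+\kappa/m}$.

Each step fails with probability about $e^{-m}$. At confidence $1-e^{-K}$ we must therefore tolerate a constant fraction of failed steps, any of which may move arbitrarily far. We contain the damage with line searches at dyadic checkpoints.

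```
input : X_1,...,X_N; a number of blocks K; an integer m in [K]
output: an estimator of the mean

Compute the K block means
Let J be the smallest integer ≥ 5 with 2^J ≥ K/m, and set n = 2^J

function Descend(x, j):
    if j = 0: record x and return Step(x)
    y ← Descend(x, j-1)
    z ← Descend(y, j-1)
    return Line_t(Line_t(x, y), z), where t = 2^j s

z ← Descend(first block mean, J)
repeat J times:
    z ← average of the n/2 recorded points closest to z
Return z
```

**Algorithm 1:** Random subspace descent with checkpoints. Its output is denoted by $\hat\mu_{K,m}$.

Descent methods for this problem go back to Cherapanamjeri et al. (2019), and the median line search is taken from Depersin and Lecué (2019). The move $\mathrm{Step}$ is a robust analogue of sketch-and-project (Gower and Richtárik, 2015). Hierarchical checkpoints come from interactive coding (Schulman, 1992), and the last loop is a concentration step in the sense of Rousseeuw and Van Driessen (1999).

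We now count operations. With Gram–Schmidt orthogonalization, each of the $n\le32K/m$ calls to $\mathrm{Step}$ costs $O(m^2)$ vector operations and $O(m^3)$ scalar operations. With linear-time selection, the line searches at one level of the recursion cost $O(ns)=O(K)$, and the last loop costs $O(nJ)$. On every input and for every outcome of the draws, Algorithm 1 therefore uses

$$O\big(N+Km+K\log(2K)\big)\ \text{vector operations and}\ O\big(Km^2+K\log(2K)\big)\ \text{scalar operations}. \tag{2}$$

Only $O(Km+K\log(2K))$ of the vector operations are inner products.

## 3. Statistical guarantee for $\hat\mu_{K,m}$

**Theorem 1** *Suppose that Assumption 1 holds, that $8|\mathcal O|/3\le K\le N$, and that $m\in[K]$. With probability at least $1-e^{-K}$,*

$$\|\hat\mu_{K,m}-\mu\|\le C\Big(1+\frac\kappa m\Big)^{1/4}\sqrt{\frac{\tau^2+K\sigma^2}{N}}.$$

We need a form of the stability property of Depersin and Lecué (2019), Hopkins et al. (2020) and Diakonikolas et al. (2020). We prove it by the barrier method of Batson et al. (2012) and Srivastava and Vershynin (2013), which handles unequal covariances.

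**Lemma 1** *Let $a,b>0$. Let $\xi_1,\dots,\xi_t$ be independent random vectors with $\mathbb E\|\xi_i\|^2\le a$ and $\mathbb E\,\xi_i^{\otimes2}\preceq bI$. With probability at least $1-e^{-2t}$, some $G\subset[t]$ with $|G|\ge0.99t$ satisfies*

$$\max_{i\in G}\|\xi_i\|^2\le C_1a,\qquad \sum_{i\in G}\xi_i^{\otimes2}\preceq C_1(a+tb)I .$$

**Proof.** Fix $p\in(0,1/3)$ with $2(3p)^{1/100}\le e^{-2}$. Put $\delta=2b/p$ and $\lambda_i=4(a+tb)/p+i\delta$. For $A$ of finite rank with $0\preceq A\prec\lambda I$, let

$$\phi(A,\lambda)=\mathrm{Tr}\big[(\lambda I-A)^{-1}-\lambda^{-1}I\big].$$

We accept or reject the indices one at a time. Let $A_i$ be the sum of $\xi_j^{\otimes2}$ over the accepted $j\le i$. We maintain

$$A_i\prec\lambda_iI,\qquad\phi(A_i,\lambda_i)\le \frac{2ia}{p\lambda_0^2}, \tag{3}$$

which holds for $A_0=0$.

Assume (3) at time $i-1$. Set $R=(\lambda_iI-A_{i-1})^{-1}$ and $\psi=\mathrm{Tr}(R^2-\lambda_i^{-2}I)\ge0$. The function $\phi(A_{i-1},\cdot)$ is convex and has derivative $-\psi$ at $\lambda_i$, so

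$$\phi(A_{i-1},\lambda_i)+\delta\psi\le\phi(A_{i-1},\lambda_{i-1}). \tag{4}$$

Conditionally on the past,

$$\mathbb E\langle\xi_i,R\xi_i\rangle\le \frac a{\lambda_0}+b\,\phi(A_{i-1},\lambda_i)\le\frac p4+\frac{2tab}{p\lambda_0^2}\le\frac p2,\qquad \mathbb E\|R\xi_i\|^2\le\frac a{\lambda_0^2}+b\psi .$$

Accept $i$ when $\|\xi_i\|^2\le a/p$, $\langle\xi_i,R\xi_i\rangle\le1/2$ and $\|R\xi_i\|^2\le(a/\lambda_0^2+b\psi)/p$. By Markov's inequality, rejection has conditional probability at most $3p$.

If $i$ is rejected, (3) follows from (4). If $i$ is accepted, then $A_i\prec\lambda_iI$, and the Sherman–Morrison formula gives

$$\phi(A_i,\lambda_i)=\phi(A_{i-1},\lambda_i)+\frac{\|R\xi_i\|^2}{1-\langle\xi_i,R\xi_i\rangle}\le\phi(A_{i-1},\lambda_i)+\delta\psi+\frac{2a}{p\lambda_0^2}.$$

Again (3) follows from (4).

More than $t/100$ rejections occur with probability at most $2^t(3p)^{t/100}\le e^{-2t}$. Since $\lambda_t\le6(a+tb)/p$, the lemma holds with $C_1=6/p$. ■

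We shall also use two consequences of (1). For every unit vector $v$,

$$\big|\mathrm{Med}\{\langle y_l,v\rangle:l\in[t]\}-\langle y,v\rangle\big|\le4\varrho, \tag{5}$$

because at least $3t/5-t/16>t/2$ indices satisfy $|\langle y_l-y,v\rangle|\le4\varrho$. Moreover, for weights $w_l\in[0,1]$ on $G$ with sum $a>0$, Jensen's inequality in each direction gives

$$\Big\|\frac1a\sum_{l\in G}w_ly_l-y\Big\|\le\varrho\sqrt{t/a}. \tag{6}$$

**Proof of Theorem 1.**

*The data.* Let $\xi_k=\bar X_k-\mu$ if $B_k\cap\mathcal O=\emptyset$, and $\xi_k=0$ otherwise. Apply Lemma 1 with $a=2K\tau^2/N$ and $b=2K\sigma^2/N$, then discard the at most $3K/8$ corrupted blocks. Put $r^2=2C_1r_K^2$. With probability at least $1-e^{-2K}$, we obtain $\mathcal K\subset[K]$ with

$$|\mathcal K|\ge0.615K,\qquad\max_{k\in\mathcal K}\|\bar X_k-\mu\|^2\le\kappa r^2,\qquad\sum_{k\in\mathcal K}(\bar X_k-\mu)^{\otimes2}\preceq Kr^2I .$$

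We fix such a dataset. Only the draws of the algorithm remain random.

*One sample.* Let $\Pi$ be a nonzero orthogonal projection, chosen before a sample $Y_1,\dots,Y_t$ is drawn. Let $\xi_l=\Pi(Y_l-\mu)$ if the $l$-th draw falls in $\mathcal K$, and $\xi_l=0$ otherwise. Lemma 1 applies with $b=r^2$ and $a=r^2\min(\kappa,\mathrm{rank}\,\Pi)$. By Hoeffding's inequality, at least $0.61t$ draws fall in $\mathcal K$, except with probability $e^{-c_1t}$, where $c_1=1/20000$.

Put $\varrho_0^2=2C_1r^2$ and $\beta=\sqrt{1+\kappa/m}$. Each of the following statements then fails with probability at most $2e^{-c_1t}$ (the first is trivial for $\Pi=0$):

- **(A)** if $\mathrm{rank}\,\Pi\le t$, the points $\Pi Y_l$ are $\varrho_0$-regular around $\Pi\mu$;
- **(B)** if $t\ge m$, the points $Y_l$ are $\beta\varrho_0$-regular around $\mu$.

*Successful calls.* The calls to Descend form a binary tree with $n$ leaves, in which $\mathrm{Descend}(\cdot,j)$ has height $j$. Write $F(x)=\|x-\mu\|^2$ and $\eta=264\varrho_0$.

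Consider a leaf with input $x$ and output $x^+$. Put $h=\mu-x$ and $g=\|\Pi_Vh\|$. The leaf *succeeds* if its first sample satisfies both (B) and (A) for the projection onto $\mathbb Rh$, and its second sample satisfies (A) for $\Pi_V$.

Suppose that it succeeds. The two sets $G$ attached to the first sample share at least $s/5$ indices. By (6), the average $\bar y\in x+V$ of the corresponding $Y_l$ satisfies

$$\|\bar y-\mu\|\le\beta\eta,\qquad|\langle\bar y-\mu,h\rangle|\le\eta\|h\| .$$

In particular $F(x)-g^2=\mathrm{dist}(\mu,x+V)^2\le\beta^2\eta^2$. The vector $x^+-x\in V$ is within $\eta$ of $\Pi_Vh$, by Proposition 1 below. Since $\beta^2\le n+1$, Pythagoras' theorem gives

$$F(x^+)\le F(x)-g^2+\eta^2\le(n+2)\eta^2. \tag{7}$$

Furthermore,

$$\|h\|^2-\eta\|h\|\le\langle\bar y-x,h\rangle=\langle\bar y-x,\Pi_Vh\rangle\le g(\|h\|+\beta\eta).$$

Solving this quadratic inequality shows that a small gain $g$ forces a good input:

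$$\|x-\mu\|\le\eta+g+\sqrt{g\beta\eta}. \tag{8}$$

An internal node *succeeds* if each of its two line searches is trivial or has a sample satisfying (A) for the projection onto $\mathbb Rv$. By (5), each search then returns a point of its line within $\eta$ of the projection of $\mu$ on that line. With $x,y,z$ as in Descend, a successful node therefore satisfies

$$F(\text{output})\le\min\{F(x),F(y),F(z)\}+2\eta^2. \tag{9}$$

*Few leaves are affected by failures.* Take $C_0=600/c_1$ and $\lambda=300m$. Order the nodes by their time of completion. Given the draws of all earlier nodes, a node of height $j$ fails with probability at most $6e^{-c_12^js}=6e^{-2\lambda2^j}$.

Let $T$ be the sum of $2^{\text{height}}$ over the failed nodes. There are fewer than $2n$ nodes, so successive conditioning gives $\mathbb Ee^{\lambda T}\le(1+6e^{-\lambda})^{2n}\le e^n$. Hence

$$\mathbb P(T>n/100)\le e^{n-3mn}\le e^{-2K}.$$

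From now on, assume that $T\le n/100$. Call a leaf *clean* if all nodes on its path to the root, endpoints included, succeed, and so do all their siblings. A failed node of height $j$ spoils at most $2^{j+1}$ leaves. Thus at most $n/50$ leaves are not clean.

*Most recorded points are accurate.* List the clean leaves from left to right, with inputs $x_i$, outputs $x_i^+$ and gains $g_i$. Let $D_i$ be the length of the tree path from the $i$-th clean leaf to the next. We claim that

$$F(x_{i+1})\le F(x_i^+)+2\eta^2D_i. \tag{10}$$

To see this, follow the path. On the way up, (9) shows that $F(\text{output})$ increases by at most $2\eta^2$ per edge. At the lowest common ancestor, the output of the left child is the input of the right child. On the way down, a left child inherits the input of its parent. A right child receives the output of its left sibling, which succeeds. By (7) or (9), $F(\text{input})$ therefore increases by at most $2\eta^2$ per edge. This proves (10).

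The leaves below an edge form an interval, so each edge lies on at most two of these paths. Hence $\sum_iD_i\le4n$. We sum (10) and the first inequality of (7), and use $F\ge0$, to get

$$\sum_{i\ge2}g_i^2\le F(x_1^+)+8n\eta^2+n\eta^2\le11n\eta^2 .$$

At most $n/50$ of these gains exceed $24\eta$. By (8), all but $n/50+n/50+1\le n/10$ of the $n$ recorded points lie within $\rho:=30\sqrt\beta\,\eta$ of $\mu$.

*The last loop.* Apply (7) to a clean leaf and (9) to its ancestors. The output of the root satisfies $F\le(n+2+2J)\eta^2\le4n\eta^2$.

Suppose that the current point $z$ is at distance $R$ from $\mu$. The $n/2$ recorded points closest to $z$ are within $R+\rho$ of $z$, hence within $2R+\rho$ of $\mu$. At least four fifths of them are within $\rho$ of $\mu$. Their average is therefore within $\rho+2R/5$ of $\mu$. After $J$ iterations,

$$\|\hat\mu_{K,m}-\mu\|\le\tfrac53\rho+(2/5)^J\,2^{1+J/2}\eta\le2\rho=C\,(1+\kappa/m)^{1/4}\,r_K .$$

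The total failure probability is at most $2e^{-2K}\le e^{-K}$. ■

Theorem 1 has the same assumption and the same range of $K$ as [DL, Theorem 1]. Up to constants, the choice $m=K$ removes the factor $\sqrt\kappa$ for the same number of vector operations. The choice $m=1$ replaces $\sqrt\kappa$ by $\kappa^{1/4}$ and the cost $K^2$ by $K\log(2K)$. Our constants are much larger than those of [DL], and we have not tried to optimize them.

**Remark 1 (linear time)** In $\mathbb R^d$ we have $\kappa\le d$. Suppose that $K\log(2K)\le N$, and take $m=\min(\lfloor N/K\rfloor,K,d)$. By (2), the worst-case running time is $O(Nd)$. With probability at least $1-e^{-K}$, the error is at most $C(1+\kappa K/N)^{1/4}r_K$. This is the sub-Gaussian rate whenever $K\min(K,\tau^2/\sigma^2)\le N$.

## 4. A filter for the projected problem

The subroutine is a variant of the filter of Diakonikolas et al. (2017). Scores built from functions of the covariance matrix are due to Dong et al. (2019), and matrix powers appear in Diakonikolas et al. (2022). Large outlier fractions were treated by Zhu et al. (2022) and Hopkins et al. (2020). We give a proof because we need a deterministic version that does not know $\varrho$.

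**Algorithm 2 (Filter).** The input is $y_1,\dots,y_s\in\mathbb R^k$, with $k\le s$ and $s\ge2$. Set $q=\lceil\log_2s\rceil+1$.

1. As in [DL], find the input point $y_*$ that minimizes $D=\mathrm{Med}\{\|y_*-y_i\|:i\in[s]\}$. Replace every $y_i$ by its projection onto the ball of centre $y_*$ and radius $6\sqrt sD$.

2. Start from $w_i=1$ and repeat the following $14q^2+1$ times. Compute
$$\bar y=\frac{\sum_i w_iy_i}{\sum_i w_i},\qquad M=\sum_iw_i(y_i-\bar y)^{\otimes2},\qquad t_i=\langle y_i-\bar y,M^{q-1}(y_i-\bar y)\rangle,$$
and $\Phi=\mathrm{Tr}(M^q)=\sum_iw_it_i$. Keep $\bar y$ as a candidate. If $\Phi=0$, leave the loop. Otherwise replace $w_i$ by $w_i'=w_i(1-\theta t_i)_+$, where $\theta>0$ solves $\sum_iw_i't_i=0.9\,\Phi$.

3. If all candidates coincide, return their common value. Otherwise let $U$ be the set of normalized differences of distinct candidates, and return a candidate $z$ minimizing
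$$\Psi(z)=\max_{v\in U}\big|\langle z,v\rangle-\mathrm{Med}\{\langle y_i,v\rangle:i\in[s]\}\big|.$$

**Proposition 1** *Algorithm 2 uses $O(s^3)$ scalar operations. If its input is $\varrho$-regular around $y$, its output is within $264\varrho$ of $y$.*

**Proof.** The equation for $\theta$ is piecewise linear and is solved by sorting. The loop uses $O(q^3)$ products of matrices of size at most $s$, which cost $O(s^{2.81}q^3)=O(s^3)$ by Strassen's algorithm. The other computations cost $O(s^3)$.

*Clipping.* Let $G$ be as in (1). For $i\in G$ we have $\|y_i-y\|\le\sqrt s\varrho$, so $D\le2\sqrt s\varrho$. The ball of centre $y_*$ and radius $D$ contains at least $s/10$ points indexed by $G$. By (6), $\|y_*-y\|\le D+4\varrho$.

If $D\ge\varrho$, no point indexed by $G$ is moved. If $D<\varrho$, then $\|y_*-y\|\le5\varrho$, and each new point is a convex combination of $y_i$ and $y_*$. In both cases the new points satisfy (1) with the same $G$ and with $\varrho_1=6\varrho$. In the first round of the loop,

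$$\Phi^{1/q}\le\mathrm{Tr}(M)\le36s^2D^2\le4s^3\varrho_1^2.$$

*The potential decreases.* The next matrix $M'$ satisfies $M'\preceq\sum_iw_i'(y_i-\bar y)^{\otimes2}\preceq M$. If $v$ is a unit eigenvector of $M'$ with eigenvalue $\lambda$, Jensen's inequality gives $\langle v,M^{q-1}v\rangle\ge\langle v,Mv\rangle^{q-1}\ge\lambda^{q-1}$. Hence

$$\mathrm{Tr}(M'^q)\le\mathrm{Tr}(M'M^{q-1})\le\sum_iw_i't_i=0.9\,\Phi.$$

Since $0.9^{14q}\le s^{-2}$, some round has $\Phi^{1/q}\le40s\varrho_1^2$. Call the first such round *good*.

*An invariant.* Let $a=\sum_{i\in G}w_i$ and $b=\sum_{i\notin G}w_i$. We show that $a-b\ge s/5$ in every round up to and including the good one. This holds initially. Assume that it holds in some round, so that $b/(a+b)\le2/5$.

Let $\bar y_G$ be the weighted mean over $G$, and put $e=\bar y_G-\bar y$. Then

$$ae=\sum_iw_i\Big(\mathbf 1_{i\in G}-\frac a{a+b}\Big)(y_i-\bar y).$$

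The Cauchy–Schwarz inequality gives

$$a\,e^{\otimes2}\preceq\frac b{a+b}M\preceq\frac25M. \tag{11}$$

Consequently,

$$\sum_{i\in G}w_i(y_i-\bar y)^{\otimes2}=\sum_{i\in G}w_i(y_i-\bar y_G)^{\otimes2}+a\,e^{\otimes2}\preceq s\varrho_1^2I+\frac25M.$$

By Hölder's inequality, $\mathrm{Tr}(M^{q-1})\le k^{1/q}\Phi^{1-1/q}\le2\Phi^{1-1/q}$. Before the good round, it follows that $\sum_{i\in G}w_it_i\le0.45\,\Phi$. The mass removed from $G$ is then at most $0.45\,\theta\Phi$. The total mass removed is

$$\sum_iw_i\min(1,\theta t_i)\ge\theta\sum_iw_i't_i=0.9\,\theta\Phi.$$

Thus $a-b$ does not decrease, and the invariant is preserved.

*Selection.* In the good round, $\|M\|_{op}\le40s\varrho_1^2$ and $a\ge s/5$. By (11) and (6), its candidate $z^*$ satisfies $\|z^*-y\|\le(\sqrt{80}+\sqrt5)\varrho_1\le12\varrho_1$. By (5), $\Psi(z^*)\le16\varrho_1$. If the output $z$ differs from $z^*$, the direction of $z-z^*$ belongs to $U$, so $\|z-z^*\|\le\Psi(z)+\Psi(z^*)\le32\varrho_1$. Therefore $\|z-y\|\le44\varrho_1=264\varrho$. ■

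## 5. Optimality of the trade-off

A *$Q$-query algorithm* draws a random seed and then asks $Q$ questions. In each, it chooses $\alpha,\alpha'\in\mathbb R^N$ and receives the exact value of

$$\Big\langle\sum_i\alpha_iX_i,\ \sum_i\alpha_i'X_i\Big\rangle.$$

It finally outputs a linear combination of the data. All its choices are measurable functions of the seed and of the earlier answers. Linear combinations and scalar computations are free. This is the vector–matrix–vector model of Rashtchian et al. (2020), applied to the Gram matrix. It contains Algorithm 1 and the algorithms of [DL].

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Let $1\le u\le K\le N$ and $K\le Q\le cuK$, and let $\hat\mu$ be the output of any $Q$-query algorithm.*

*(i) There is a dataset in $\mathbb R^{K+1}$ satisfying Assumption 1, with i.i.d. informative data and $|\mathcal O|\le K/10$, such that with probability greater than $e^{-u}$,*

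$$\|\hat\mu-\mu\|\ge c\,\Big(\frac{uK}Q\Big)^{1/4}r_K.$$

*(ii) If $u=K$, there is a distribution on $\mathbb R^{K+1}$ such that, for $N$ i.i.d. observations and no outliers, with probability greater than $e^{-K}$,*

$$\|\hat\mu-\mu\|\ge c\,\frac{(K^2/Q)^{1/4}}{\sqrt{\log(K^2/Q)}}\;r_K.$$

We build a distribution on $K+1$ atoms, one of them the origin, such that the Gram matrix of the others is a shifted, spiked Wigner matrix. Such matrices are standard in query lower bounds (Simchowitz et al., 2018; Kacham and Woodruff, 2023). We handle adaptivity by computing a Kullback–Leibler divergence under the null model, as in Arias-Castro et al. (2013).

**Proof.** Put $L=\frac12\sqrt{uK/Q}$, so that $L^2\le K$. Taking $c$ small ensures that $L\ge1600$ and that $u\ge1/c$ is large. Let $k=K/100$ in case (i), and $k=K/(100\log L)$ in case (ii). Define

$$\varepsilon=\max\Big(\frac1L,\frac kN\Big)\le\frac1{100},\qquad\nu=\frac k{N\varepsilon}\le1,\qquad\Delta=\nu\sqrt{L\varepsilon}\ge\nu.$$

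Note that $L\varepsilon=1$ or $\nu=1$.

*A random instance.* We draw three independent objects.

- A set $S\subset[K]$, which contains each index independently with probability $\varepsilon$.
- A symmetric $K\times K$ matrix $W$, with zero diagonal and independent $\mathcal N(0,K)$ entries above it.
- Independent labels $\ell_1,\dots,\ell_N$, each equal to $0$ with probability $1-\nu$ and to any given $j\in[K]$ with probability $\nu/K$.

Put $\mathcal O=\{i:\ell_i\in S\}$ and $\zeta_j=\sqrt{L/\varepsilon}\,(\varepsilon-\mathbf 1_{j\in S})$. The $\zeta_j$ are independent and centred, with $\mathbb E\zeta_j^2\le L$ and $\zeta_j^2\le L^2\le K$. Define

$$\Gamma'=12K\,I+W-\mathrm{diag}(\zeta_j^2),\qquad\Gamma=\Gamma'+\zeta\zeta^\top.$$

For a unit vector $x$, the Gaussian variable $x^\top Wx$ has variance at most $2K$. A $1/4$-net of the sphere gives

$$\mathbb P(\|W\|_{op}>10K)\le2\cdot9^Ke^{-25K/4}\le e^{-2K}.$$

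When $\|W\|_{op}\le10K$, we have $KI\preceq\Gamma'\preceq22KI$. In that case choose $z_1',\dots,z_K'\in\mathbb R^K$ with Gram matrix $\Gamma'$, and set

$$z_j=(z_j',\zeta_j),\qquad z_0=0,\qquad X_i=z_{\ell_i}.$$

After summing the coefficients that share a label, each question asks for a bilinear form in $\Gamma$, and the output is $\sum_{j\in[K]}\gamma_jz_j$ for some $\gamma\in\mathbb R^K$. The questions and $\gamma$ can be defined for any symmetric matrix $\Gamma$, once the algorithm is extended arbitrarily to impossible answers.

*The answers say little about $S$.* Let $\mathbb P_1$ be the law of this experiment. Let $\mathbb P_0$ be its law when $\Gamma$ is replaced by $12KI+W$. Both matrices have the same constant diagonal. Given $S$, the vector $g=(\Gamma_{jl})_{j<l}$ has law $\mathcal N(0,KI)$ under $\mathbb P_0$ and $\mathcal N(\theta,KI)$ under $\mathbb P_1$, where $\theta=(\zeta_j\zeta_l)_{j<l}$.

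Given the labels and the seed, each answer is a known affine function of $g$. Orthonormalize the linear parts as they arrive, replacing a redundant one by a new orthogonal direction. This is possible because $Q\le\binom K2$. We obtain adaptively chosen orthonormal vectors $e_1,\dots,e_Q$ such that the numbers $a_t=\langle e_t,g\rangle$ determine all the answers. Given $S$, the labels, the seed and $a_1,\dots,a_{t-1}$, the law of $a_t$ is $\mathcal N(0,K)$ under $\mathbb P_0$ and $\mathcal N(\langle e_t,\theta\rangle,K)$ under $\mathbb P_1$.

Under $\mathbb P_0$, the vectors $e_t$ and $\gamma$ are independent of $S$. The coordinates of $\theta$ are centred and uncorrelated, with variance at most $L^2$. For the joint laws of $S$, the labels, the seed and $(a_t)$, the chain rule therefore gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\frac1{2K}\sum_{t=1}^Q\mathbb E_0\langle e_t,\theta\rangle^2\le\frac{QL^2}{2K}=\frac u8 .$$

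Consider the event

$$E=\big\{|S|\le10\varepsilon K,\quad|\mathcal O|\le10k,\quad\langle\gamma,\zeta\rangle^2\le10L\|\gamma\|^2\big\}.$$

Three applications of Markov's inequality give $\mathbb P_0(E)\ge1/2$. By data processing,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\ge\mathbb P_0(E)\log\frac1{\mathbb P_1(E)}-\log2,$$

so $\mathbb P_1(E)\ge\frac14e^{-u/4}$. As $u$ is large, $\frac14e^{-u/4}-e^{-2K}>e^{-u/2}$. We can therefore fix $S$ and $W$, with $|S|\le10\varepsilon K$ and $\|W\|_{op}\le10K$, such that $E$ has probability at least $e^{-u/2}$ over the labels and the seed.

*The distribution.* Multiply the probability of each label in $S$ by $0$ in case (i) and by $1/L$ in case (ii), then renormalize. The normalizing constant lies in $[0.9,1]$. Let $p=(p_j)_{j\in[K]}$ be the new probabilities of the nonzero labels, and let $P$ be the law of $z_\ell$ under the new label law. Then

$$p_j\le\frac{2\nu}K,\qquad 0.9\nu\le\sum_{j\in[K]}p_j\le2\nu,\qquad\sum_{j\in S}p_j\le\frac{20\nu\varepsilon}L. \tag{12}$$

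In case (i), condition on a value of $\mathcal O$ for which $E$ still has probability at least $e^{-u/2}$. Then $|\mathcal O|\le K/10$, and the other observations are i.i.d. with law $P$.

In case (ii), draw all labels from the new law. The probability of any label sequence with at most $10k$ entries in $S$ is multiplied by at least $L^{-10k}=e^{-K/10}$. So the data are i.i.d. with law $P$, and $E$ has probability at least $e^{-0.6K}$.

*Its sub-Gaussian rate.* By (12) and $\Gamma'\preceq22KI$, the first $K$ coordinates have covariance at most $44\nu I$ under $P$. The last coordinate equals

$$\sqrt{L\varepsilon}\,\mathbf 1_{\ell\ne0}-\sqrt{L/\varepsilon}\,\mathbf 1_{\ell\in S}. \tag{13}$$

The first term in (13) is constant if $\nu=1$, and has variance at most $2\nu$ if $L\varepsilon=1$. The second has variance at most $20\nu$. Hence (13) has variance at most $44\nu$. It follows that $\sigma^2\le88\nu$ and $\tau^2\le88\nu K$, so

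$$r_K^2\le\frac{176\,\nu K}N. \tag{14}$$

*The error on $E$.* The mean of $P$ is $\mu=\sum_jp_jz_j$, so

$$\|\hat\mu-\mu\|^2=(\gamma-p)^\top\Gamma(\gamma-p)\ge K\|\gamma-p\|^2+\langle\gamma-p,\zeta\rangle^2.$$

By (12) and (13), $\langle p,\zeta\rangle\ge(0.9-20/L)\Delta\ge0.7\Delta$ and $\|p\|\le2\Delta/\sqrt K$. If $\sqrt K\|\gamma-p\|<\Delta/2$, then $\|\gamma\|\le2.5\Delta/\sqrt K$, and on $E$,

$$|\langle\gamma,\zeta\rangle|\le2.5\,\Delta\sqrt{10L/K}\le8\Delta/\sqrt L\le0.2\Delta.$$

In all cases, $\|\hat\mu-\mu\|\ge\Delta/2$ on $E$. Finally, (14) gives

$$\Delta^2=\frac{\nu Lk}N\ge\frac{Lk}{176K}\,r_K^2.$$

Substituting the values of $L$ and $k$ proves (i) and (ii). ■

Take $u=K$ and $CK\log(2K)\le Q\le cK^2$. By Theorems 1 and 2, the smallest factor by which a $Q$-query algorithm must exceed $r_K$, with failure probability $e^{-K}$ and uniformly over the datasets of Theorem 1, is

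$$\Theta\big((K^2/Q)^{1/4}\big).$$

Part (ii) shows that heavy tails alone force the same factor, up to the square root of a logarithm. In particular, when $K\gg\sqrt N$, no algorithm of this type reaches the sub-Gaussian rate with $O(N)$ vector operations. For this class of algorithms, the question of Lei et al. (2020) has a negative answer. Part (i) with $u<K$ shows that a term of order $uK$, as in the running time of Depersin and Lecué (2019), is also unavoidable in this model.

**Remark 2** Theorem 2 does not cover algorithms that use the coordinates of the data, for instance through sketching or fast matrix multiplication. It shows that Theorem 1 is sharp in the worst case over $\kappa$. We do not prove that the dependence on $\kappa$ is optimal when $\kappa\ll K$.

## References

E. Arias-Castro, E. Candès and M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory*, 2013.

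J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. Henri Poincaré Probab. Stat.*, 2012.

O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for the estimation of the mean of a random vector. Preprint, 2018.

Y. Cherapanamjeri, N. Flammarion and P. Bartlett. Fast mean estimation with sub-Gaussian rates. *COLT*, 2019.

A. Das, D. Nagaraj, S. Pal, A. Suggala and P. Varshney. Near-optimal streaming heavy-tailed statistical estimation with clipped SGD. *NeurIPS*, 2024.

[DL] J. Depersin and G. Lecué. Fast and simple algorithms for robust mean estimation. Manuscript.

J. Depersin and G. Lecué. Robust subgaussian estimation of a mean vector in nearly linear time. arXiv:1906.03058, 2019.

I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Being robust (in high dimensions) can be practical. *ICML*, 2017.

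I. Diakonikolas, D. Kane and A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. *NeurIPS*, 2020.

I. Diakonikolas, D. Kane, A. Pensia and T. Pittas. Streaming algorithms for high-dimensional robust statistics. *ICML*, 2022.

Y. Dong, S. Hopkins and J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. *NeurIPS*, 2019.

R. Gower and P. Richtárik. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.*, 2015.

S. Gupta, S. Hopkins and E. Price. Beyond Catoni: sharper rates for heavy-tailed and robust mean estimation. *COLT*, 2024.

S. Hopkins. Mean estimation with sub-Gaussian rates in polynomial time. *Ann. Statist.*, 2020.

S. Hopkins, J. Li and F. Zhang. Robust and heavy-tailed mean estimation made simple, via regret minimization. arXiv:2007.15839, 2020.

P. Kacham and D. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.

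J. Lee and P. Valiant. Optimal sub-Gaussian mean estimation in very high dimensions. *ITCS*, 2022.

Z. Lei, K. Luh, P. Venkat and F. Zhang. A fast spectral algorithm for mean estimation with sub-Gaussian rates. *COLT*, 2020.

G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*, 2019.

S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 2015.

R. Oliveira, Z. Rico and P. Thompson. The optimization landscape of robust high-dimensional mean estimation: stability, moment adaptation, and mirror descent reweighting. arXiv:2611.14966, 2026.

C. Rashtchian, D. Woodruff and H. Zhu. Vector-matrix-vector queries for solving linear algebra, statistics, and graph problems. arXiv:2006.14015, 2020.

P. Rousseeuw and K. Van Driessen. A fast algorithm for the minimum covariance determinant estimator. *Technometrics*, 1999.

L. Schulman. Communication on noisy channels: a coding theorem for computation. *FOCS*, 1992.

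M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. arXiv:1804.01221, 2018.

N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*, 2013.

B. Zhu, J. Jiao and J. Steinhardt. Robust estimation via generalized quasi-gradients. *Inf. Inference*, 2022.
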